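\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\un}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{One blank measurement suffices: minimax rates of testing in signal detection with unknown heterogeneous variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study signal detection from independent Gaussian observations whose variances are arbitrary and unknown. The only information on the variances comes from blanks, that is, independent copies of the noise. We prove that one blank is enough. For every solid class of signals and every lattice norm, a single test has level $\alpha$ for all variance sequences and attains, for each of them, the minimax rate of a statistician who knows it. The constant depends only on the two error probabilities. With $m$ blanks, we find the exact order in $m$ and $\alpha$ of the worst possible loss: it is the loss of Student's test in dimension one. We also identify the minimax rate as a moment of a functional of the noise which does not involve the variances. This gives explicit rates for sparse signals, ellipsoids and $l_p$-bodies with arbitrary weights. The upper bound extends to independent symmetric errors of unknown law. All the results are non-asymptotic.
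\end{abstract}

\section{Introduction}

Let $J=\{1,\dots,n\}$, and suppose that we observe
\begin{equation}\label{mod}
Y_j=\theta_j+\sigma_j\epsilon_j,\qquad W_{j,i}=\sigma_j\epsilon_{j,i},\qquad j\in J,\quad 1\le i\le m,
\end{equation}
where the $\epsilon_j$ and $\epsilon_{j,i}$ are independent standard Gaussian variables. Both $\theta\in\R^n$ and $\sigma\in(0,\infty)^n$ are unknown, and the hypothesis to be tested is ``$\theta=0$''. The columns of the $n\times m$ matrix $W$ are called blanks. We are mainly interested in the case where $m=1$ and $n$ is large. By an orthogonal transformation, (\ref{mod}) is equivalent to the observation of $m+1$ replicates of the noisy signal, $Y$ being their average. Each coordinate has its own nuisance parameter, as in Neyman and Scott \cite{NS}, and none of these can be estimated consistently.

The model covers inverse problems with a known operator and an unknown coloured noise which is diagonal in the singular basis. An example is deconvolution on the circle in stationary Gaussian noise of unknown spectrum. A blank is then a recording made without any source.

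We write $|\nu|\le|\theta|$ when $|\nu_j|\le|\theta_j|$ for all $j$. A non-empty class $\F\subset\R^n$ is \emph{solid} if $\theta\in\F$ and $|\nu|\le|\theta|$ imply $\nu\in\F$. A norm is a \emph{lattice norm} if $|\nu|\le|\theta|$ implies $\|\nu\|\le\|\theta\|$. Ellipsoids, $l_p$-bodies, Besov bodies and weak $l_p$ balls are solid. So are the classes defined by a family of admissible supports (sparse vectors, groups, trees, submatrices), and all unions and intersections of these. Weighted and mixed $l_q$ norms are lattice norms.

Fix $\alpha,\beta\in(0,1/4]$. The separation rate of a possibly randomized test $\Phi$ at $\sigma$ is
$$\rho(\Phi,\F,\sigma)=\inf\left\{r>0:\ \PP_{\theta,\sigma}(\Phi=1)\ge1-\beta\ \text{ for all }\theta\in\F\text{ with }\|\theta\|\ge r\right\}.$$
Let $\rho(\F,\sigma)$ be its infimum over the tests such that $\PP_{0,\sigma}(\Phi=1)\le\alpha$ for this particular $\sigma$. It is the minimax rate of testing when $\sigma$ is \emph{known}, in which case the blanks are useless. Our main result is that, for every solid class and every lattice norm, there is one test $\Phi_\alpha$ which has level $\alpha$ for all $\sigma$ and satisfies
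\begin{equation}\label{main}
\rho(\Phi_\alpha,\F,\sigma)\le C(\beta)\,\Lambda_{m,\alpha}\,\rho(\F,\sigma)\quad\text{for all }\sigma,
\qquad \Lambda_{m,\alpha}=\frac{\alpha^{-1/m}}{\sqrt{1+\ln(1/\alpha)/m}}.
\end{equation}
The factor does not depend on $n$, $\sigma$, the class or the norm. Up to absolute constants, $\Lambda_{m,\alpha}$ is the ratio of the Student and Gaussian critical values, and this loss already occurs for $n=1$. Thus ignorance of $n$ unrelated variances never costs more, in order of magnitude, than ignorance of one.

\medskip
The minimax theory of detection goes back to Ingster \cite{Ing}, see also \cite{IngBook}, and its non-asymptotic form to Baraud \cite{Bar}. Our starting point is the paper of Laurent, Loubes and Marteau \cite{LLM}, who asked how $\rho(\F,\sigma)$ depends on an arbitrary known sequence $\sigma$. Their bounds left gaps for sparse signals and for $l_p$-bodies. The sparse case was settled by Collier, Comminges and Tsybakov \cite{CCT} for equal variances and by Chhor, Mukherjee and Sen \cite{CMS} in general. Ingster, Sapatinas and Suslina \cite{ISS} obtained asymptotic results on $l_p$-bodies under growth conditions on the weights and variances. Quadratically convex classes are treated in \cite{LN}. For general alternatives, Abdalla, Paouris and Vershynin \cite{APV} gave a lower bound based on correlations, and Zheng and Wang \cite{ZW} proved that the second moment bound, optimized over priors, is sharp up to constants. The minimax tests behind these results use the variances.

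An unknown variance common to all coordinates is considered in \cite{BHL,CV}. For the $l_2$ norm without constraint, quadratic statistics can cope with an unknown covariance \cite{BS,CQ,BF}. For sparse alternatives, one usually studentizes each coordinate, and the number of replicates must then grow faster than $\ln n$ \cite{DHJ,CLX}. Indeed, for fixed $m$, the largest of $n$ Student ratios is of order $n^{1/m}$. Resampling the norm of the empirical mean \cite{ABR} gives thresholds of the order of $\EE\|\sigma\epsilon\|$, which can be much larger than the minimax rate. We know of no earlier bound of the form (\ref{main}), even for sparse signals in $l_2$ norm.

Our test never estimates a variance. It combines rotation tests \cite{Lang} with a test based on the signs of $|Y_j|-|W_{j,1}|$. Under the null hypothesis these signs are fair coins, a fact which also underlies the knockoff filter \cite{BC}. The main point is that one functional $\kappa$ calibrates the test on the signs, is subadditive, and yields a lower bound for known variances.

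\medskip
Section 2 introduces $\kappa$ and gives the lower bounds. The tests and the upper bounds are in Section 3. Section 4 contains explicit rates for the classes studied in \cite{LLM}. Sections 5 and 6 are devoted to the proofs.

\medskip
Unless otherwise stated, $\F$ is solid and $\|\cdot\|$ is a lattice norm. We set $L=\ln(1/\alpha)$, so that $L>1$. Products, powers and absolute values of vectors are taken coordinatewise. The indicator vector of $I\subset J$ is $\un_I$, we write $e_j=\un_{\{j\}}$, and $W_j$ is the $j$-th row of $W$. The letters $c$ and $C$ denote positive constants which depend only on their displayed arguments and may change from line to line.

\section{Lower bounds}

\subsection{Known variances}

For $y\in\R^n$, let
$$N(y)=\sup\{\|\nu\|:\ \nu\in\F,\ |\nu|\le|y|\}.$$
Note that $N(\theta)=\|\theta\|$ when $\theta\in\F$. For a probability measure $\pi$ on $[0,1]^n$, let
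\begin{equation}\label{energy}
\cI(\pi)=\iint\prod_{j\in J}\big(1+v_j^2{v'_j}^2\big)\,d\pi(v)\,d\pi(v')=\sum_{S\subset J}\Big(\int\prod_{j\in S}v_j^2\,d\pi(v)\Big)^2.
\end{equation}
This is the second moment of a likelihood ratio: that of $n$ signs with means $v_j^2$, where $v$ is drawn from $\pi$, with respect to $n$ fair signs. We define
\begin{equation}\label{kappa}
\kappa(y)=\sup_{\pi:\ \cI(\pi)\le1/\alpha}\ \int N(vy)\,d\pi(v),
\qquad
K(\sigma)=\Big(\EE\,\kappa(\sigma\epsilon)^L\Big)^{1/L}.
\end{equation}
Informally, $\kappa(y)$ is the size of the largest signal of $\F$ which can be hidden in a noise with amplitudes $|y_j|$. The function $\kappa$ does not depend on $\sigma$.

\begin{theo}\label{thlow}
For all $\sigma\in(0,\infty)^n$, we have $\rho(\F,\sigma)\ge K(\sigma)/6$.
\end{theo}

\subsection{Unknown variances}

The first result shows that the factor $\Lambda_{m,\alpha}$ in (\ref{main}) cannot be improved.

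\begin{prop}\label{student}
Let $n=1$ and $\F=\R$. If $\Phi$ has level $\alpha$ for all $\sigma$ in Model (\ref{mod}), then
$$\rho(\Phi,\F,\sigma)\ge c(\beta)\,\Lambda_{m,\alpha}\,\rho(\F,\sigma)\quad\text{for all }\sigma>0.$$
\end{prop}

The second shows that solidity cannot be replaced by invariance under sign changes and permutations.

\begin{prop}\label{nonsolid}
Let $m=1$, $n\ge16$, and $\mathcal G=\{\theta:|\theta_1|=\dots=|\theta_n|\}$, with the $l_\infty$ norm. If $\Phi$ has level $\alpha$ for all $\sigma$, there exists $\sigma$ such that
$$\rho(\Phi,\mathcal G,\sigma)\ge c(\alpha,\beta)\,n^{1/4}\rho(\mathcal G,\sigma).$$
\end{prop}

Finally, at least one blank is needed. If $\theta$ has i.i.d.\ centered Gaussian coordinates, the law of $Y$ is one of the null distributions. Hence, when $m=0$ and $\F=\R^n$, a test which has level $\alpha$ for all $\sigma$ has an infinite separation rate.

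\section{Upper bounds}

\subsection{Gaussian errors}

We begin with a test for biased signs.

\begin{prop}\label{coins}
There exist a constant $A_\beta$, depending only on $\beta$, and a Borel map $\Psi:[0,\infty)^n\times\{-1,1\}^n\to\{0,1\}$ with the following properties. Let $w\in[0,\infty)^n$, and let $s$ be a vector of independent signs with mean $b\in[0,1]^n$.
\begin{enumerate}
\item If $b=0$, then $\PP(\Psi(w,s)=1)\le\alpha/3$.
\item If $N(w\sqrt b)>A_\beta\,\kappa(w)$, then $\PP(\Psi(w,s)=0)\le\beta/4$.
\end{enumerate}
\end{prop}

Our procedure combines three tests. If $m>L$, we keep only $\lfloor L\rfloor$ blanks and replace $m$ by this number in the definitions below.

The first test uses a single blank:
\begin{equation}\label{ws}
\Phi^{(1)}=\Psi(w,s),\qquad w_j=\big(Y_j^2+W_{j,1}^2\big)^{1/2},\qquad s_j=\mathrm{sign}\big(|Y_j|-|W_{j,1}|\big).
\end{equation}
It will be powerful unless the signal itself makes $\kappa(w)$ large. The other two tests handle that case. Let
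$$\kappa^-(y)=\min_{j\in J}\kappa(y\un_{J\setminus\{j\}}),\qquad H=\sup_{a\in\R^m,\ \|a\|_2\le1}\kappa(Wa),\qquad d=\big\lceil(12/\alpha)^{1/(2m)}\big\rceil.$$
Let $D_j=(Y_j^2+\|W_j\|_2^2)^{1/2}$, and let $\hat\jmath$ be the first index maximizing $\kappa(D_je_j)$. We set
$$\Phi^{(2)}=\un\big\{\kappa^-(Y)>8dH\big\},\qquad
\Phi^{(3)}=\un\big\{\|W_{\hat\jmath}\|_2<(\alpha/3)^{1/m}D_{\hat\jmath}\big\}.$$
The last one is Student's test applied to one selected coordinate.

\begin{theo}\label{thup}
In Model (\ref{mod}) with $m\ge1$, the test $\Phi_\alpha=\max(\Phi^{(1)},\Phi^{(2)},\Phi^{(3)})$ satisfies $\PP_{0,\sigma}(\Phi_\alpha=1)\le\alpha$ for all $\sigma$. Moreover, for all $\sigma$ and all $\theta\in\R^n$,
$$N(\theta)>C(\beta)\,\Lambda_{m,\alpha}\,K(\sigma)\quad\Longrightarrow\quad\PP_{\theta,\sigma}(\Phi_\alpha=1)\ge1-\beta.$$
\end{theo}

When $\sigma$ is known, one can simulate $m=\lceil L\rceil$ blanks, and then $\Lambda_{m,\alpha}\le e$. Theorems \ref{thlow} and \ref{thup} therefore give both parts of the following result.

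\begin{cor}\label{cormain}
The test $\Phi_\alpha$ satisfies (\ref{main}). Furthermore, for all $\sigma$,
$$K(\sigma)/6\le\rho(\F,\sigma)\le C(\beta)K(\sigma).$$
\end{cor}

\noindent{\bf Comments:}
\begin{enumerate}
\item For fixed $\alpha$ and $\beta$, one blank, or equivalently two replicates, gives the rate for known variances. If $m\ge\ln(1/\alpha)$, the loss is bounded uniformly in $\alpha$ as well. By Proposition \ref{student}, this order of $m$ is necessary for such uniformity.
\item If $J=\mathbb N^*$, we apply $\Phi_\alpha$ to the first $n$ coordinates. This adds $\sup_{\theta\in\F}\|\theta\un_{\{j>n\}}\|$ to the right-hand side of (\ref{main}). For classes which are compact in $l_q$, $q<\infty$, this term tends to $0$, and a large $n$ has no statistical cost.
\item The test depends on $\F$ and on the norm, and we do not claim that it can always be computed efficiently. An explicit version for sparse signals is given in Proposition \ref{explicit}.
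\end{enumerate}

\subsection{Errors with unknown distribution}

With a few more replicates, the Gaussian assumption can be dropped. Suppose that we observe
\begin{equation}\label{mod2}
X^{(i)}=\theta+\xi^{(i)},\qquad1\le i\le m,
\end{equation}
where the $\xi^{(i)}$ are independent copies of a vector $\xi$ with independent symmetric coordinates. The laws of these coordinates are unknown and may all differ. Taking differences reduces to (\ref{mod2}) any two-sample shift model with independent coordinates, symmetric or not.

\begin{theo}\label{thfree}
There exist $m\le C\ln(1/(\alpha\beta))$ and a test in Model (\ref{mod2}) which has level $\alpha$ for every law of $\xi$. Its power is at least $1-\beta$ whenever, for some $B\ge0$,
$$\PP(\kappa(\xi)>B)\le\frac\beta{2m}\qquad\text{and}\qquad N(\theta)>8A_\beta\,mB.$$
\end{theo}

\begin{cor}\label{corfree}
For all $\sigma$,
\begin{equation}\label{mean}
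\tfrac16\,\EE\,\kappa(\sigma\epsilon)\le\rho(\F,\sigma)\le C(\alpha,\beta)\,\EE\,\kappa(\sigma\epsilon).
\end{equation}
If $\PP(|\xi_j|>x)\le2\exp(-x^2/(2\sigma_j^2))$ for all $j$ and all $x\ge0$, the separation rate of the test of Theorem \ref{thfree} is at most $C(\alpha,\beta)\rho(\F,\sigma)$.
\end{cor}

\section{Minimax rates over sparse classes, ellipsoids and $l_p$-bodies}

By Corollary \ref{cormain}, for fixed $\alpha$ and $\beta$, all the rates of this section are attained with one blank and without knowledge of $\sigma$.

\subsection{Rates in $l_2$ norm}

Let $\cS_{k,n}$ be the set of vectors with at most $k$ non-zero coordinates, $1\le k\le n$. For $0<p\le2$, $R>0$ and arbitrary positive weights $a_j$, let
$$\mathcal E_{a,p}(R)=\Big\{\theta:\ \sum_{j\in J}a_j^p|\theta_j|^p\le R^p\Big\}.$$
For $r>0$, we define thresholds by $\tau_j(r)=r/\sqrt k$ for the class $\cS_{k,n}$, and by
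$$\tau_j(r)=\begin{cases}r\,(a_jr/R)^{p/(2-p)}&\text{if }a_jr<R,\\+\infty&\text{otherwise}\end{cases}$$
for the class $\mathcal E_{a,p}(R)$. When $p=2$, the first line is read as $0$.

\begin{theo}\label{thexp}
Let $\F$ be $\cS_{k,n}$ or $\mathcal E_{a,p}(R)$, with the $l_2$ norm, and let
\begin{equation}\label{rstar}
r_*=\inf\Big\{r>0:\ \sum_{j\in J}\sigma_j^4\exp\big(-\tau_j(r)^2/\sigma_j^2\big)\le r^4\Big\}.
\end{equation}
Then $c\,r_*\le\rho(\F,\sigma)\le C(\alpha,\beta)\,r_*$.
\end{theo}

\noindent{\bf Comments:}
\begin{enumerate}
\item For $\cS_{k,n}$, this is another expression of the rate found in \cite{CMS}. For $l_p$-bodies, it closes the gap left in Section 4.2 of \cite{LLM}, with no growth or monotonicity condition and with constants free of $p$.
\item Let $p<2$, $R=1$, $a_j=j^s$ and $\sigma_j=\varepsilon j^t$, with $t\ge0$ and $s>t(2/p-1)$. For small $\varepsilon$ and $n$ large enough, the sum in (\ref{rstar}) is of order $\varepsilon^4D^{4t+1}$, where $D$ solves $\tau_D(r)=\sigma_D$. Hence $r_*^2$ is of order $\varepsilon^{(4s+2/p-1)/(2s+2t+1/p)}$. This is the lower bound of \cite{LLM}; see \cite{IngBook,ISS} for the asymptotic theory of this case.
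\item If $\sigma_j$ grows geometrically, $r_*$ is of order $\max_j(\sigma_j\wedge R/a_j)$ for every $p$.
\end{enumerate}

For sparse signals, the test can be computed with a few sorts. Let $|y|_*$ be the $l_4$ norm of the $k^2\wedge n$ coordinates of $y$ which are largest in absolute value. With $w$ and $s$ as in (\ref{ws}), let $\hat J$ be the set of indices of the $k^2\wedge n$ largest $w_j$.

\begin{prop}\label{explicit}
Let $m=1$. The test which rejects when
$$|Y|_*>2\lceil2/\alpha\rceil\,|W|_*\qquad\text{or}\qquad\sum_{j\in\hat J}w_j^2s_j>\sqrt{2/\alpha}\;|w|_*^2$$
has level $\alpha$ for all $\sigma$. For all $\sigma$, its separation rate over $\cS_{k,n}$ in $l_2$ norm is at most $C(\alpha,\beta)\rho(\cS_{k,n},\sigma)$.
\end{prop}

\subsection{Rates in $l_\infty$ norm}

Let $R_j=\sup_{\theta\in\F}|\theta_j|$. For the $l_\infty$ norm, $N(y)=\max_j(|y_j|\wedge R_j)$. We always have $\kappa\le N$, and the choices $\pi=\delta_{e_j}$, for which $\cI(\pi)=2$, show that $\kappa=N$ here. Corollary \ref{cormain} takes the following form.

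\begin{cor}
For every solid class and the $l_\infty$ norm, $\rho(\F,\sigma)$ is equal to
$$\Big(\EE\max_{j\in J}\big(\sigma_j|\epsilon_j|\wedge R_j\big)^L\Big)^{1/L}$$
up to factors depending only on $\beta$.
\end{cor}

\section{Proofs}

Let us call $g:\R^n\to[0,\infty)$ a \emph{size function} if
$$g(x)\le\|x\|,\qquad g(x+y)\le g(x)+g(y),\qquad g(x)\le g(y)\ \text{ whenever }|x|\le|y|.$$
Such a function is continuous and satisfies
\begin{equation}\label{scale}
g(tx)\le q\,g(x)\quad\text{for every real }t\text{ and every integer }q\ge|t|.
\end{equation}
The function $N$ is a size function. Only subadditivity needs a proof. If $\nu\in\F$ and $|\nu|\le|x+y|$, then $\nu'=|\nu|\wedge|x|$ and $\nu''=|\nu|-\nu'$ belong to $\F$, and $\nu'\le|x|$, $\nu''\le|y|$. Hence $\|\nu\|\le N(x)+N(y)$. Since averages and suprema of size functions are size functions, so is $\kappa$.

We shall also use the standard bound $\PP(|\epsilon_1|\ge x)\ge e^{-x^2/2}/(\sqrt{2\pi}\,x)$ for $x\ge1$, in the form
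\begin{equation}\label{tail}
\PP(|\epsilon_1|\ge x)\ge e^{-2x^2}\vee c\,e^{-x^2},\qquad x\ge1.
\end{equation}

\subsection{Proof of the lower bounds}

For a probability measure $\mu$ on $[0,\infty)^n$, set
$$\cJ(\mu)=\iint\prod_{j\in J}\cosh\big(x_jx'_j/\sigma_j^2\big)\,d\mu(x)\,d\mu(x').$$
The next lemma is a version of the second moment method of \cite{Ing,Bar}.

\begin{lemma}\label{second}
If $\cJ(\mu)\le e^L$, then $(\int N^Ld\mu)^{1/L}\le3\rho(\F,\sigma)$.
\end{lemma}

\noindent{\bf Proof.} Let $r>\rho(\F,\sigma)$. There is a test of level $\alpha$ at $\sigma$ with power at least $3/4$ on $\{\theta\in\F:\|\theta\|\ge r\}$.

Let $\mu'$ be a probability measure carried by $\{x\ge0:N(x)>r\}$. For $x$ in this set, solidity provides $\nu(x)\in\F\cap\mathbb Q^n$ with $0\le\nu(x)\le x$ and $\|\nu(x)\|>r$. We take the first such point in an enumeration of $\mathbb Q^n$, so that $\nu$ is measurable. Draw $x$ from $\mu'$ and multiply the coordinates of $\nu(x)$ by independent fair signs. Under the null hypothesis, the likelihood ratio of this prior has second moment
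$$\iint\prod_j\cosh\big(\nu_j(x)\nu_j(x')/\sigma_j^2\big)\,d\mu'(x)\,d\mu'(x')\le\cJ(\mu').$$
The Cauchy--Schwarz inequality gives $9/16\le\alpha\cJ(\mu')$. As $\alpha\le1/4$, we get $\cJ(\mu')\ge e^{L/2}$.

For an integer $i\ge2$, let $p_i=\mu(N>ir)$. If $p_i>0$, let $\mu'$ be the law of $x/i$ under $\mu$ conditioned on $N(x)>ir$. By (\ref{scale}), it is carried by $\{N>r\}$. The inequality $\cosh(t/i^2)\le(\cosh t)^{1/i^2}$ and Jensen's inequality yield
$$e^{L/2}\le\cJ(\mu')\le\big(e^L/p_i^2\big)^{1/i^2}.$$
Hence $p_i^{1/L}\le e^{(2-i^2)/4}$. Since $N\le2r+r\sum_{i\ge2}\un\{N>ir\}$, Minkowski's inequality gives
$$\Big(\int N^Ld\mu\Big)^{1/L}\le r\Big(2+\sum_{i\ge2}e^{(2-i^2)/4}\Big)\le3r.$$
We let $r$ decrease to $\rho(\F,\sigma)$. \hfill$\square$

\subsubsection{Proof of Theorem \ref{thlow}}

The set $\{\pi:\cI(\pi)\le e^L\}$ is separable for the weak topology, and $N$ is continuous. The supremum in (\ref{kappa}) can thus be restricted to a countable set which does not depend on $y$. Given $\eta>0$, we may therefore choose $\pi_\epsilon$, measurably in $\epsilon$, such that
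$$\cI(\pi_\epsilon)\le e^L,\qquad\kappa(\sigma\epsilon)\le\eta+\int N(v\sigma\epsilon)\,d\pi_\epsilon(v).$$
Draw $\epsilon$, then $v$ from $\pi_\epsilon$, and let $\mu$ be the law of $x=v\sigma|\epsilon|/2$. Expanding the hyperbolic cosines, we get
$$\cJ(\mu)=\sum_{i\in\mathbb N^n}\ \prod_j\frac{16^{-i_j}}{(2i_j)!}\ \Big(\EE\prod_j(\epsilon_jv_j)^{2i_j}\Big)^2.$$
Let $S=\{j:i_j\ge1\}$ and $h_S(\epsilon)=\int\prod_{j\in S}v_j^2\,d\pi_\epsilon(v)$. Since $0\le v_j\le1$,
$$\Big(\EE\prod_j(\epsilon_jv_j)^{2i_j}\Big)^2\le\Big(\EE\Big[h_S(\epsilon)\prod_j\epsilon_j^{2i_j}\Big]\Big)^2\le\EE\big[h_S(\epsilon)^2\big]\prod_j\EE\,\epsilon_j^{4i_j}.$$
For every integer $l\ge0$, we have $\EE\,\epsilon_1^{4l}/(2l)!=4^{-l}\binom{4l}{2l}\le4^l$. Using (\ref{energy}), we obtain
$$\cJ(\mu)\le\sum_{S\subset J}\Big(\sum_{l\ge1}4^{-l}\Big)^{|S|}\EE\,h_S(\epsilon)^2\le\EE\,\cI(\pi_\epsilon)\le e^L.$$
By (\ref{scale}), $\kappa(\sigma\epsilon)\le\eta+2\,\EE[N(x)\mid\epsilon]$. Jensen's inequality and Lemma \ref{second} give $K(\sigma)\le\eta+6\rho(\F,\sigma)$, and $\eta$ is arbitrary.

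\subsubsection{Proof of Proposition \ref{student}}

By scaling, we may assume that $\sigma=1$ and that the norm is the absolute value. Let $\lambda=L/m$. If $\lambda<3$, then $\Lambda_{m,\alpha}\le e^3$, and the result follows from $\rho(\Phi,\F,1)\ge\rho(\F,1)$.

Assume that $\lambda\ge3$. Let $r>\rho(\Phi,\F,1)$ and $u=(1+r^2/m)^{1/2}$. Draw $\theta$ from $\mathcal N(0,r^2/m)$. The law of $(Y,W)$ is then $Q=\mathcal N(0,u^2)\otimes\mathcal N(0,I_m)$, whose density with respect to $\PP_{0,u}$ is at most $u^m$. By (\ref{tail}), $|\theta|\ge r$ with probability at least $e^{-2m}$. Hence
$$\tfrac34e^{-2m}\le Q(\Phi=1)\le\alpha u^m.$$
It follows that $u\ge\frac34e^{\lambda-2}\ge2$, and so $r\ge c\sqrt m\,e^\lambda\ge c\,\Lambda_{m,\alpha}\sqrt L$. On the other hand, the test $\un\{|Y|>\sqrt{2L}\}$ shows that $\rho(\F,1)\le C(\beta)\sqrt L$.

\subsubsection{Proof of Proposition \ref{nonsolid}}

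Let $t=n^{-1/4}/2$ and $u=4n^{-1/2}\le1$. Let $\sigma^{(i)}$ have $i$-th coordinate $u$ and all other coordinates $1$. Draw $i$ uniformly in $J$ and $\theta$ uniformly in $\{-t,t\}^n$, and let $Q$ be the law of the data with $\sigma=\sigma^{(i)}$. Let $Q'$ be the law obtained when $\theta_j$ is replaced by $0$ for $j\ne i$. Let $P$ be the null distribution with unit variances.

Conditionally on $i$, the chi-square divergence of $Q$ from $Q'$ is at most $\cosh(t^2)^n-1\le e^{1/32}-1$. The likelihood ratio of $\mathcal N((\pm t,0),u^2I_2)$ with respect to $\mathcal N(0,I_2)$ has second moment
$$\frac{\exp(t^2/(2-u^2))}{u^2(2-u^2)}\le\frac{e^{t^2}}{u^2},$$
so that $\chi^2(Q',P)\le e^{t^2}/(nu^2)\le e^{1/16}/16$. Total variation is at most $\frac12\sqrt{\chi^2}$, so the distance between $Q$ and $P$ is less than $1/4$. Hence $Q(\Phi=1)\le1/2$, and $\rho(\Phi,\mathcal G,\sigma^{(i)})\ge t$ for some $i$. When $\sigma^{(i)}$ is known, a test based on $Y_i$ alone gives $\rho(\mathcal G,\sigma^{(i)})\le C(\alpha,\beta)u$.

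\subsection{Proof of the upper bounds}

\subsubsection{Proof of Proposition \ref{coins}}

We construct a polynomial which is large at every relevant bias, and then turn it into a test. For Gaussian shifts with known variance, a similar use of separation in the space of moments appears in \cite{ZW}, where the test comes from a reverse H\"older inequality. Here it comes from the following lemma, proved in the Appendix.

\begin{lemma}\label{poly}
Let $P(u)=\sum_{S\subset J}p_S\prod_{j\in S}u_j$ have real coefficients. For $s\in\{-1,1\}^n$, let
$$T_P(s)=\EE_\omega\Big[P\big((s+\sqrt{48}\,\omega)/7\big)^2\Big],$$
where $\omega$ is uniform on $\{-1,1\}^n$. Let $s$ have independent coordinates and mean $b$. If $b=0$, then $\EE\,T_P(s)=\sum_Sp_S^2$. If $P(b/7)\ne0$, then $\EE[1/T_P(s)]\le P(b/7)^{-2}$.
\end{lemma}

Let $M=24/(\alpha\beta)$, and let $\ell$ be the smallest positive integer such that $\ell^4\ge2(1+\ln(24/\beta))$. Since $L>1$, we have $M^{2/\ell^4}\le e^L$. Fix $w$, and set
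$$\mathcal V_w=\{v\in[0,1]^n:\ N(vw)>\ell\,\kappa(w)\}.$$

We claim that $\cI(\pi)>M$ for every probability measure $\pi$ on $\mathcal V_w$. Suppose that $\cI(\pi)\le M$, and let $\pi'$ be the image of $\pi$ by $v\mapsto v/\ell$. For $x\in[0,1]$, we have $1+x/\ell^4\le e^{x/\ell^4}\le(1+x)^{2/\ell^4}$. Jensen's inequality then gives $\cI(\pi')\le\cI(\pi)^{2/\ell^4}\le e^L$. By (\ref{scale}),
$$\int N(vw)\,d\pi(v)\le\ell\int N(vw)\,d\pi'(v)\le\ell\,\kappa(w),$$
which contradicts the definition of $\mathcal V_w$.

Assume that $\mathcal V_w$ is not empty, and consider the closed convex hull of the vectors $(\prod_{j\in S}v_j^2)_{S\subset J}$, $v\in\mathcal V_w$. Let $h$ be its point of smallest Euclidean norm. By the claim and (\ref{energy}), $\|h\|_2\ge\sqrt M$. The inner product of $h/\|h\|_2$ with any point of the hull is at least $\|h\|_2$. Since these points have non-negative coordinates, this remains true if we round the coordinates of $h/\|h\|_2$ up to nearby rationals. We obtain a polynomial $P$ of the form considered in Lemma \ref{poly}, with rational coefficients, such that
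\begin{equation}\label{cert}
\sum_Sp_S^2\le2,\qquad P(v^2)\ge\sqrt M\quad\text{for all }v\in\mathcal V_w.
\end{equation}
If $\mathcal V_w$ is empty, $P=0$ satisfies (\ref{cert}).

Let $P_w$ be the first polynomial satisfying (\ref{cert}) in a fixed enumeration. For a given $P$, the second condition in (\ref{cert}) says that $N(vw)\le\ell\kappa(w)$ for all $v$ with $P(v^2)<\sqrt M$. This defines a closed set of vectors $w$, so $w\mapsto P_w$ is Borel. We set
$$\Psi(w,s)=\un\{T_{P_w}(s)>6/\alpha\},\qquad A_\beta=3\ell.$$
The first assertion follows from Lemma \ref{poly} and Markov's inequality. If $N(w\sqrt b)>3\ell\kappa(w)$, then $\sqrt{b/7}\in\mathcal V_w$ by (\ref{scale}). Hence $P_w(b/7)\ge\sqrt M$, and
$$\PP(\Psi(w,s)=0)\le\frac6\alpha\,\EE\big[1/T_{P_w}(s)\big]\le\frac6{\alpha M}=\frac\beta4.$$

\subsubsection{Four lemmas}

The first lemma is where solidity matters most: losing a small random part of the coordinates rarely destroys a signal. Its proof is the classical colouring argument for intersecting families.

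\begin{lemma}\label{colour}
Let $G\subset J$ contain each index independently, with probability at least $1-\beta/5$. Then $\PP(N(\theta\un_G)<N(\theta)/2)\le\beta/4$ for all $\theta$.
\end{lemma}

\noindent{\bf Proof.} Let $q=\lceil4/\beta\rceil\le5/\beta$. Colour the indices independently and uniformly with $q$ colours, and let $G_l$ be the set of indices whose colour is not $l$. If $l\ne l'$, then $G_l\cup G_{l'}=J$. By subadditivity, at most one colour satisfies $N(\theta\un_{G_l})<N(\theta)/2$. By symmetry, colour $1$ does so with probability at most $1/q$. Finally, $G$ can be coupled so as to contain $G_1$. \hfill$\square$

\begin{lemma}\label{bias}
Let $w$ and $s$ be given by (\ref{ws}). Conditionally on $w$, the signs $s_j$ are independent, with a mean $b\in[0,1]^n$ which vanishes if $\theta=0$. With probability at least $1-\beta/4$, we have $N(w\sqrt b)\ge c(\beta)N(\theta)$.
\end{lemma}

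\noindent{\bf Proof.} Given $w$, the polar angles of the points $(Y_j,W_{j,1})$ are independent. Their densities are proportional to $\exp(x_j\cos t)$, where $x_j=\theta_jw_j/\sigma_j^2$. Hence $b_j=f(x_j)$, with
$$f(x)=\frac{\int_0^{\pi/4}[\cosh(x\cos t)-\cosh(x\sin t)]\,dt}{\int_0^{\pi/4}[\cosh(x\cos t)+\cosh(x\sin t)]\,dt}.$$
The function $f$ is continuous, and positive for $x\ne0$. It is equivalent to $x^2/(2\pi)$ at $0$ and tends to $1$ at infinity. Thus $f(x)\ge c_0(1\wedge x^2)$ for an absolute constant $c_0>0$.

Let $\delta=\sqrt{\beta/10}\le1/2$ and $G=\{j:w_j\ge\delta(\sigma_j\vee|\theta_j|)\}$. We bound $\PP(j\notin G)$ by the area of a disc times the maximum of the density on it. If $|\theta_j|\le\sigma_j$, this gives $\delta^2/2$. Otherwise it gives
$$\frac{\delta^2\theta_j^2}{2\sigma_j^2}\exp\Big(-\frac{\theta_j^2}{8\sigma_j^2}\Big)\le2\delta^2=\frac\beta5.$$
For $j\in G$, we have $b_jw_j^2\ge c_0(w_j^2\wedge\theta_j^2w_j^4/\sigma_j^4)\ge c_0\delta^4\theta_j^2$. By (\ref{scale}), $N(w\sqrt b)\ge c(\beta)N(\theta\un_G)$, and Lemma \ref{colour} applies. \hfill$\square$

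\medskip
Let $\psi$ be the angle between a fixed vector and a uniform unit vector of $\R^{m+1}$. Then $\sin^2\psi$ has the law of $\chi^2_m/(\chi^2_m+\chi_1^2)$, with independent chi-square variables. It is stochastically larger than $\chi^2_m/(\chi^2_m+\chi_2^2)$, whose law is Beta$(m/2,1)$. Therefore
\begin{equation}\label{cap}
\PP(\sin\psi<\eta)\le\eta^m,\qquad0<\eta\le1.
\end{equation}

\begin{lemma}\label{rot}
For every size function $g$, every integer $q\ge1$ and every $\sigma$,
$$\PP_{0,\sigma}\Big(g(Y)>2q\sup_{\|a\|_2\le1}g(Wa)\Big)\le q^{-m}.$$
\end{lemma}

\noindent{\bf Proof.} Let $X$ be the $n\times(m+1)$ matrix $(Y,W)$. For a unit vector $u\in\R^{m+1}$, let $\Gamma(u)=\sup\{g(Xa):a\perp u,\ \|a\|_2\le1\}$. Call $u$ exceptional if $g(Xu)>2q\Gamma(u)$. The event of the lemma says that the first basis vector is exceptional. The law of $X$ is invariant under right multiplication by orthogonal matrices. Hence the probability of this event is the expected spherical measure of the exceptional set.

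Suppose that $u$ and $u'$ are exceptional, with $\Gamma(u')\le\Gamma(u)$, and that their angle satisfies $\sin\psi\ge1/q$. In their span, take unit vectors $a\perp u$ and $a'\perp u'$. Then $u=ta+t'a'$, with $|t|=|\cot\psi|\le q$ and $|t'|=1/\sin\psi\le q$. By (\ref{scale}), $g(Xu)\le q\,g(Xa)+q\,g(Xa')\le2q\Gamma(u)$, a contradiction. So any two exceptional vectors satisfy $\sin\psi<1/q$, and (\ref{cap}) concludes the proof. \hfill$\square$

\begin{lemma}\label{supH}
If $m\le L$, then $\EE H\le4K(\sigma)$.
\end{lemma}

\noindent{\bf Proof.} Let $U$ be uniform on the unit ball of $\R^m$, and let $\|a\|_2\le1$. The vectors $(a+U)/2$ and $(a-U)/2$ have sum $a$. Their common law has density at most $2^m$ with respect to that of $U$. Hence
$$\kappa(Wa)\le2\,\EE_U\,\kappa\big(W(a+U)/2\big)\le2\big(2^m\,\EE_U\,\kappa(WU)^L\big)^{1/L}.$$
The right-hand side does not depend on $a$. Given $U$, the vector $WU$ has the law of $\|U\|_2\,\sigma\epsilon$, so that $\EE\,\kappa(WU)^L\le K(\sigma)^L$. Jensen's inequality gives $\EE H\le2\cdot2^{m/L}K(\sigma)$. \hfill$\square$

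\subsubsection{Proof of Theorem \ref{thup}}

We always have $\Lambda_{m,\alpha}\ge1$, and $\Lambda_{\lfloor L\rfloor,\alpha}\le e^2$. It is thus enough to consider $m\le L$. Write $\Lambda=\Lambda_{m,\alpha}$, $K=K(\sigma)$ and $\lambda=L/m\ge1$. Since $\Lambda=e^\lambda/\sqrt{1+\lambda}\ge e^{\lambda/2}$,
\begin{equation}\label{Lam}
d\le7\Lambda,\qquad\Lambda\sqrt L\ge\alpha^{-1/m}\sqrt{m/2}.
\end{equation}

\noindent{\bf Level.} Let $\theta=0$. The test $\Phi^{(1)}$ has level $\alpha/3$ by Lemma \ref{bias} and Proposition \ref{coins}. Given $(D_j)_{j\in J}$, the index $\hat\jmath$ is fixed and $(Y_{\hat\jmath},W_{\hat\jmath})/D_{\hat\jmath}$ is uniform on the sphere. So $\Phi^{(3)}$ has level $\alpha/3$ by (\ref{cap}).

For $I\subset J$, let $E_I$ be the event of Lemma \ref{rot} with $g(y)=\kappa(y\un_I)$ and $q=d$. The events $E_I$ and $E_{J\setminus I}$ are independent, so their intersection has probability at most $d^{-2m}$.

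Suppose that $\Phi^{(2)}=1$. Let $j$ be the first index such that $I_0=\{1,\dots,j\}$ satisfies $\kappa(Y\un_{I_0})>4dH$. Then
$$\kappa(Y\un_{J\setminus I_0})\ge\kappa^-(Y)-\kappa(Y\un_{\{1,\dots,j-1\}})>4dH.$$
Pair each subset of $I_0$ with its complement in $I_0$. By subadditivity, at least half of the subsets $I'\subset I_0$ satisfy $\kappa(Y\un_{I'})>2dH$. The same holds for the subsets of $J\setminus I_0$. Consequently, for at least a quarter of the sets $I\subset J$, both $I\cap I_0$ and $(J\setminus I)\cap(J\setminus I_0)$ have this property, and then $E_I\cap E_{J\setminus I}$ occurs. Averaging over $I$, we get
$$\PP_{0,\sigma}(\Phi^{(2)}=1)\le4d^{-2m}\le\alpha/3.$$

\noindent{\bf Power.} We may assume that $\F\ne\{0\}$. Then $K>0$, since $\kappa(y)\ge N(y_je_j)$ for all $j$. Let
$$B=10K/\beta,\qquad q=\big\lceil17\Lambda/\sqrt\beta\,\big\rceil,\qquad B'=(12dB)\vee(e^2qK).$$
By Lemma \ref{supH} and Markov's inequality, the event $\Omega=\{\kappa(\sigma\epsilon)\le B,\ H\le B\}$ has probability at least $1-\beta/2$. We distinguish three cases according to $\theta$.

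\medskip
\noindent\textit{First case: $\kappa^-(\theta)>9dB$.} On $\Omega$, we have $\kappa^-(Y)\ge\kappa^-(\theta)-B>8dH$, and $\Phi^{(2)}=1$.

\medskip
In the other two cases, there is an index $i$ such that $\kappa(\theta\un_{J\setminus\{i\}})\le9dB$.

\medskip
\noindent\textit{Second case: $\kappa(\theta_ie_i)>B'$.} Taking $a=W_j/\|W_j\|_2$ shows that $\kappa(\|W_j\|_2e_j)\le H$ for all $j$. On $\Omega$, we deduce that $\kappa(D_je_j)\le9dB+2B\le11dB$ for $j\ne i$, whereas $\kappa(D_ie_i)\ge\kappa(\theta_ie_i)-B>11dB$. Hence $\hat\jmath=i$ on $\Omega$.

By (\ref{tail}), $K^L\ge e^{-2L}\kappa(\sqrt L\sigma_ie_i)^L$. So $\kappa(q\sqrt L\sigma_ie_i)\le e^2qK<\kappa(\theta_ie_i)$, which forces $|\theta_i|>q\sqrt L\sigma_i$. Set $\eta=(\alpha/3)^{1/m}$ and $z=2\sigma_i\sqrt{m/\beta}$. By (\ref{Lam}) and $17/\sqrt2>12$, we get $|\theta_i|>2z/\eta$.

By Markov's inequality, $\sigma_i^2\epsilon_i^2+\|W_i\|_2^2\le z^2$ with probability at least $1-\beta/2$. On this event,
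$$D_i\ge|\theta_i|-z>z/\eta\ge\|W_i\|_2/\eta.$$
Thus $\Phi^{(3)}=1$ with probability at least $1-\beta$.

\medskip
\noindent\textit{Third case: $\kappa(\theta_ie_i)\le B'$.} Since $w_j\le|\theta_j|+\sigma_j|\epsilon_j|+|W_{j,1}|$, we have on $\Omega$
$$\kappa(w)\le9dB+B'+2B\le C(\beta)\Lambda K.$$
Suppose that $N(\theta)>C'(\beta)\Lambda K$, with $C'(\beta)$ large enough. By Lemma \ref{bias}, the event $\{N(w\sqrt b)>A_\beta\kappa(w)\}$ has probability at least $1-3\beta/4$. It depends only on $w$. Proposition \ref{coins}, applied conditionally on $w$, gives $\PP_{\theta,\sigma}(\Phi^{(1)}=0)\le\beta$.

\subsubsection{Proof of Theorem \ref{thfree}}

Let $m\ge3$ be the smallest integer such that $2^{1-m}\le\alpha/2$ and $(3/4)^{m-2}\le\beta/5$. We reject when one of the two following tests does.

The first test rejects when
$$\min_i\kappa(X^{(i)})>2\max_{i,i'}\kappa(X^{(i)}-X^{(i')}).$$
If $\theta=0$, the law of the data is unchanged when each $X^{(i)}$ is multiplied by a sign $\omega_i$. Suppose that two sign vectors $\omega$ and $\omega'\ne\pm\omega$ both lead to rejection. There are $i,i'$ with $\omega_i\omega_{i'}=-\omega'_i\omega'_{i'}$. Both numbers $\kappa(X^{(i)}\pm X^{(i')})$ are then smaller than $\kappa(X^{(i)})/2$. This gives $\kappa(2X^{(i)})<\kappa(X^{(i)})$, which is impossible. So the first test has level $2^{1-m}$.

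For the second test, let $w_j=\max_{i\ge3}|X^{(i)}_j|$ and $\chi(x)=(-1)\vee(x\wedge1)$. Given the data, draw independent signs $s_j$ with means $\chi(X_j^{(1)}/w_j)\chi(X_j^{(2)}/w_j)$, or $0$ if $w_j=0$. The test is $\Psi(w,s)$. Conditionally on $w$, the signs are independent with means
$$b_j=\Big(\EE_\xi\,\chi\big((\theta_j+\xi_j)/w_j\big)\Big)^2\quad\text{if }w_j>0.$$
These vanish when $\theta=0$, so the second test has level $\alpha/3$.

Let $\mu_j$ be a median of $|\xi_j|$, and let $G=\{j:w_j\ge|\theta_j|+\mu_j\}$. By symmetry, $\PP(|X_j^{(i)}|\ge|\theta_j|+\mu_j)\ge1/4$. Hence $\PP(j\notin G)\le\beta/5$. If $j\in G$ and $\theta_j\ne0$, then
$$\sqrt{b_j}=\EE_\xi\Big[\chi\Big(\frac{|\theta_j|+\xi_j}{w_j}\Big)-\chi\Big(\frac{\xi_j}{w_j}\Big)\Big]\ge\frac{|\theta_j|}{w_j}\,\PP(|\xi_j|\le\mu_j)\ge\frac{|\theta_j|}{2w_j}.$$
By Lemma \ref{colour}, $N(w\sqrt b)\ge N(\theta)/4$ with probability at least $1-\beta/4$.

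The event $\Omega=\{\max_i\kappa(\xi^{(i)})\le B\}$ has probability at least $1-\beta/2$. If $\kappa(\theta)>5B$, the first test rejects on $\Omega$. Otherwise $\kappa(w)\le(m+3)B\le2mB$ on $\Omega$. Then $N(w\sqrt b)>A_\beta\kappa(w)$ with probability at least $1-3\beta/4$, and Proposition \ref{coins} concludes the proof.

\subsubsection{Proof of Corollary \ref{corfree}}

The lower bound in (\ref{mean}) follows from Theorem \ref{thlow}. By Markov's inequality, the test of Theorem \ref{thfree} has separation rate at most $C(\alpha,\beta)\EE\kappa(\xi)$. If $\sigma$ is known, simulate standard Gaussian vectors $\zeta^{(1)},\dots,\zeta^{(m)}$, with average $\bar\zeta$. The vectors $X^{(i)}=Y+\sqrt m\,\sigma(\zeta^{(i)}-\bar\zeta)$ follow Model (\ref{mod2}) with $\xi$ distributed as $\sqrt m\,\sigma\epsilon$. With (\ref{scale}), this gives the upper bound.

Under the tail assumption, we have for all $x\ge0$
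$$\PP\big(|\xi_j|>2\sigma_j(1+x)\big)\le2e^{-2(1+x)^2}\le\sqrt{2/\pi}\,e^{-(1+x)^2/2}\le\PP(|\epsilon_j|>x).$$
Coupling the coordinates one by one yields $\EE\kappa(\xi)\le2\kappa(\sigma)+2\EE\kappa(\sigma\epsilon)$. Let $G$ be the set of indices at which $|\epsilon_j|$ exceeds its median, which is larger than $1/2$. The sets $G$ and $J\setminus G$ have the same law, so $\kappa(\sigma)\le2\EE\kappa(\sigma\un_G)\le4\EE\kappa(\sigma\epsilon)$. Hence $\EE\kappa(\xi)\le10\,\EE\kappa(\sigma\epsilon)\le60\rho(\F,\sigma)$.

\subsection{Proof of the explicit rates}

\subsubsection{Proof of Theorem \ref{thexp}}

By (\ref{mean}), it suffices to compare $\EE\kappa(\sigma\epsilon)$ with $r_*$. Both classes have the form $\{\theta:\sum_j\phi_j(|\theta_j|)\le1\}$, with $\phi_j(t)=\un\{t>0\}/k$ or $\phi_j(t)=(a_jt/R)^p$. The ratio $\tau_j(r)/r$ is non-decreasing in $r$, and it is at most $1$ when finite. The definition of the thresholds gives, for $t\ge0$,
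\begin{align}
t^2&\le r^2\phi_j(t)\quad\text{if }t\le\tau_j(r)\text{ and }\phi_j(t)\le1,\label{pa}\\
t^2&\ge r^2\phi_j(t)\quad\text{if }t\ge\tau_j(r).\label{pb}
\end{align}

\noindent{\bf Upper bound.} Let $\Sigma_r(y)=\sum_jy_j^4\,\un\{|y_j|>\tau_j(r)\}$. If $\nu\in\F$, then by (\ref{pa}) the coordinates with $|\nu_j|\le\tau_j(r)$ contribute at most $r^2$ to $\|\nu\|_2^2$. Hence
$$N(vy)^2\le r^2+\sum_jv_j^2y_j^2\,\un\{|y_j|>\tau_j(r)\}.$$
By (\ref{energy}), $\sum_j(\int v_j^2d\pi)^2\le\cI(\pi)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{kup}
\kappa(y)^2\le r^2+\sqrt{\Sigma_r(y)/\alpha}.
\end{equation}
We have $\tau_j(2r)\ge2\tau_j(r)$ and $\EE[\epsilon_1^4\un\{|\epsilon_1|>2x\}]\le e^{-x^2}\EE[\epsilon_1^4e^{\epsilon_1^2/4}]$. For $r>r_*$, it follows that
\begin{equation}\label{Sig}
\EE\,\Sigma_{2r}(\sigma\epsilon)\le C\sum_j\sigma_j^4e^{-\tau_j(r)^2/\sigma_j^2}\le Cr^4.
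\end{equation}
Applying (\ref{kup}) with $2r$, we obtain $\EE\kappa(\sigma\epsilon)\le C(\alpha)r_*$.

\medskip
\noindent{\bf Lower bound.} We use twice the following consequence of the Paley--Zygmund inequality. If $Z$ is a sum of independent variables with values in $[0,A]$, and $\EE Z\ge\gamma A$ with $0<\gamma\le1$, then
\begin{equation}\label{PZ}
\PP(Z\ge\gamma A/2)\ge\gamma/8.
\end{equation}
Let $0<r<r_*$, and write $\tau_j=\tau_j(r)$. We consider only the indices for which $\tau_j$ is finite, and set
$$z_j=(\tau_j\vee\sigma_j)\wedge r,\qquad G=\{j:\sigma_j|\epsilon_j|\ge z_j\},\qquad Z=\sum_{j\in G}z_j^4.$$
Note that $\tau_j\le z_j\le r$. By (\ref{tail}), $\PP(j\in G)\ge c\,e^{-\tau_j^2/\sigma_j^2}$.

We claim that $\EE Z\ge cr^4$. If $\sigma_j\ge r$ for one of these indices, then $z_j=r$ and $\tau_j\le\sigma_j$, so this index suffices. Otherwise $z_j\ge\sigma_j$ for all of them, and the claim follows from $r<r_*$. By (\ref{PZ}), there is an absolute constant $\gamma\in(0,1]$ such that $Z\ge\gamma^2r^4$ with probability at least $c$.

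Fix $\epsilon$ in this event. Let $h_j=\gamma r^2z_j^2/Z$ for $j\in G$, and $h_j=0$ otherwise, so that $\sum_jh_j^2\le1$. Let $\pi$ be the law of independent Bernoulli variables $v_j$ with means $h_j$. Then $\cI(\pi)=\prod_j(1+h_j^2)\le e\le1/\alpha$.

The sum $\sum_{j\in G}v_jz_j^2$ has mean $\gamma r^2$. By (\ref{PZ}), it is at least $\gamma r^2/2$ with probability at least $\gamma/8$. In that case there is a set $S\subset\{j:v_j=1\}$ such that
$$\gamma r^2/2\le\sum_{j\in S}z_j^2\le r^2.$$
Indeed, either one term reaches $\gamma r^2/2$, or we add terms until their sum does. By (\ref{pb}), $z\un_S\in\F$. Since $z\un_S\le|v\sigma\epsilon|$, we get $N(v\sigma\epsilon)\ge r\sqrt{\gamma/2}$. Thus $\kappa(\sigma\epsilon)\ge cr$ with probability at least $c$, and $\EE\kappa(\sigma\epsilon)\ge cr_*$.

\subsubsection{Proof of Proposition \ref{explicit}}

The norm $|\cdot|_*$ is a size function. By Lemma \ref{rot}, the first condition has null probability at most $\alpha/2$. Given $w$, the statistic $V=\sum_{j\in\hat J}w_j^2s_j$ has variance at most $|w|_*^4$, and it is centered if $\theta=0$. Chebyshev's inequality completes the bound on the level.

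For $j\notin\hat J$, we have $w_j^2\le|w|_*^2/k$. Hence
\begin{equation}\label{meanV}
\EE[V\mid w]=\sum_{j\in\hat J}b_jw_j^2\ge N(w\sqrt b)^2-|w|_*^2.
\end{equation}
Let $B=(4/\beta)\EE|\sigma\epsilon|_*$. Since $|y|_*^4\le r^4+\Sigma_r(y)$ for all $r$, inequality (\ref{Sig}) gives $B\le C(\beta)r_*$. The event $\Omega=\{|\sigma\epsilon|_*\vee|W|_*\le B\}$ has probability at least $1-\beta/2$.

If $|\theta|_*>(2\lceil2/\alpha\rceil+1)B$, the first condition holds on $\Omega$. Otherwise $|w|_*\le C(\alpha)B$ on $\Omega$. Suppose then that $\theta\in\cS_{k,n}$ and $\|\theta\|_2\ge C(\alpha,\beta)r_*$, with a large enough constant. By Lemma \ref{bias} and (\ref{meanV}), with probability at least $1-3\beta/4$,
$$\EE[V\mid w]>\big(\sqrt{2/\alpha}+\sqrt{4/\beta}\,\big)|w|_*^2.$$
On this event, the second condition fails with conditional probability at most $\beta/4$. Finally, $r_*\le C\rho(\cS_{k,n},\sigma)$ by Theorem \ref{thexp}.

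\section{Appendix}

{\bf Proof of Lemma \ref{poly}.} Let $z_j=(s_j+\sqrt{48}\,\omega_j)/7$. If $b=0$, the $z_j$ are independent and centered, with variance $1$. The monomials $\prod_{j\in S}z_j$ are then orthonormal, which proves the first assertion.

For the second one, let $\langle\cdot,\cdot\rangle$ and $|\cdot|_\omega$ denote the inner product and the norm of $L^2$ in the variable $\omega$, for fixed $s$. Set
$$V_l=P(z_1,\dots,z_l,b_{l+1}/7,\dots,b_n/7),\qquad0\le l\le n.$$
Then $|V_0|_\omega^2=P(b/7)^2>0$ and $|V_n|_\omega^2=T_P(s)$. It suffices to show that $|V_l|_\omega^{-2}$ is a supermartingale with respect to the signs $s_l$.

Fix $s_1,\dots,s_{l-1}$ such that $V_{l-1}\ne0$. Let $\Delta=s_l-b_l$, which is centered and satisfies $|\Delta|\le2$. Since $P$ is affine in its $l$-th variable,
$$V_l=V_{l-1}+(\Delta+\sqrt{48}\,\omega_l)\,U,$$
where $V_{l-1}$ and $U$ depend neither on $s_l$ nor on $\omega_l$. Let $t=\langle V_{l-1},U\rangle/|V_{l-1}|_\omega^2$. Averaging over $\omega_l$ and projecting on $V_{l-1}$, we get
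$$|V_l|_\omega^2=|V_{l-1}+\Delta U|_\omega^2+48\,|U|_\omega^2\ge Q\,|V_{l-1}|_\omega^2,\qquad Q=(1+\Delta t)^2+48t^2>0.$$
In particular $V_l\ne0$. It remains to check that the expectation of $1/Q$ over $s_l$ is at most $1$.

This is clear if $48t^2\ge1$. Otherwise $x=\Delta t$ satisfies $|x|<1/3$ and $48t^2\ge12x^2$. Hence
$$(1-2x)\,Q\ge(1-2x)(1+2x+13x^2)=1+x^2(9-26x)\ge1.$$
So $1/Q\le1-2\Delta t$, and the right-hand side has expectation $1$. \hfill$\square$

\end{document}
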